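\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\e}{{\bf e}}
\newcommand{\bi}{{\bf i}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[The speed of the BLMS and MLMS algorithms]{The speed of the Bicomplex and Multicomplex Least Mean Square algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

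\begin{document}

\begin{abstract}
Alpay, Diki and Vajiac introduced a multicomplex Least Mean Square (MLMS) algorithm and predicted that it lowers the number of iterations. We determine how much is gained from $n$ imaginary units when a long complex filter is learned from Gaussian inputs of condition number $\kappa$. Every deterministic sequence of multicomplex step sizes and every final linear readout is allowed. At fixed accuracy, the best speed-up over the complex LMS algorithm has order exactly $2^n$ as long as $2^n\le\log\kappa$. From there up to $n=\kappa^{1/3}$ it is $n\log\kappa$, to within a factor $\log\log\kappa$, and it finally saturates at $\sqrt\kappa$. The lower bound on the number of iterations holds over all commutative algebras. In particular, matching the rate of momentum methods takes $\exp(\Omega(\sqrt\kappa/\log\kappa))$ non-interacting LMS filters.
\end{abstract}

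\maketitle

\section{Introduction}

The Least Mean Square (LMS) algorithm of Widrow and Hoff \cite{WH} has been carried over to the complex numbers \cite{WMB}, the quaternions \cite{TM} and geometric algebras \cite{LL}. Alpay, Diki and Vajiac \cite{ADV} added two bicomplex rules (BLMS) and one multicomplex rule (MLMS). Their motivation is speed, and in Section 4 of \cite{ADV} they predict that the multicomplex rule needs fewer iterations. The prediction comes without proof or simulation. It may even look doubtful: in the idempotent basis, the rule with $n$ imaginary units consists of $2^{n-1}$ complex LMS filters which never exchange information.

In this paper we show that the prediction is correct, and we find the size of the gain. To compare the algebras we give them all the same task, that of identifying a complex filter with $m$ coefficients from one Gaussian sample per iteration. Let $\kappa$ be the condition number of the input covariance, and let $T_n$ be the least number of iterations in which an MLMS algorithm with $n$ imaginary units divides the mean square deviation by $16$. For long filters we prove that
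\[
\begin{array}{cl}
T_n\asymp m\kappa\,2^{-n} & \text{if } 2^n\le \log\kappa,\\[2mm]
\dfrac{c\,m\kappa}{n\log\kappa}\le T_n\le \dfrac{C\,m\kappa\log\log\kappa}{n\log\kappa}\quad & \text{if } 2^n\ge\log\kappa \text{ and } n\le\kappa^{1/3},\\[4mm]
T_n\asymp m\sqrt\kappa & \text{if } n\ge\sqrt\kappa .
\end{array}
\]
Thus, up to an overall constant, each of the first $\log_2\log\kappa$ imaginary units halves the number of iterations. After that the speed-up grows only about linearly in $n$. We also obtain the dependence on the accuracy.

The closest earlier work is of three kinds. Combinations of LMS filters with different step sizes are well known in adaptive filtering, see for example \cite{BBT}. Jain, Kakade, Kidambi, Netrapalli and Sidford \cite{JKKNS} reached the rate $m\sqrt\kappa$, up to logarithms, with a momentum method, that is, with two weight vectors which do interact. Limits on acceleration have been proved for particular momentum methods \cite{KNJK,MMNK}, and for methods with finite memory and constant parameters \cite{YV}. We know of no earlier result on the trade-off between the number of non-interacting filters and their best speed.

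The main difficulty is the lower bound. The step sizes are complex and vary freely with time, so the individual filters may diverge and only cancel in the readout. We use a consequence of commutativity which survives such cancellation: the error is a polynomial that has low rank for every splitting of its variables. We show that the values of such a polynomial at points whose coordinates are all small are controlled by its values at points with a few short bursts of large coordinates. The latter values are visible in the mean square error.

Several of our tools are borrowed. Ranks of coefficient matrices and random splittings of variables come from algebraic complexity \cite{NW,Raz}, and the bound on rank by traces is standard \cite{Alon}. We also use the theorem of Adamjan, Arov and Kre\u{\i}n \cite{AAK} and Tur\'an's interpolation method \cite{Turan}. Second moment expansions like ours appear, for constant parameters, in \cite{YV}. Our algorithms are built from Chebyshev semi-iteration \cite{GV} and Nesterov's recursion \cite{Nes}.

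Section~\ref{sec:schemes} sets up the learning problem and the error polynomial. Section~\ref{sec:speed} states the two main theorems, and Section~\ref{sec:bicomplex} applies them to the bicomplex algorithms. The longer proofs are collected at the end. Appendix~\ref{app:A} contains the mean square theory of the complex LMS algorithm, Appendix~\ref{app:B} the estimates for error polynomials, and Appendix~\ref{app:C} the proofs of the main theorems.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, $\asymp$ means equality up to such constants, and $\log$ is the natural logarithm.

\section{Multicomplex LMS schemes}
\label{sec:schemes}

\subsection{Properties of the multicomplex algebra}

The multicomplex algebra $\BC_n$ is the commutative real algebra generated by $\bi_1,\dots,\bi_n$ with $\bi_j^2=-1$, see \cite{Price}. We identify $\C$ with $\BC_1=\C(\bi_1)$. Over $\C$, the algebra $\BC_n$ has a basis $\e_1,\dots,\e_{2^{n-1}}$ with
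\[
\e_a^2=\e_a,\qquad \e_a\e_b=0\quad(a\ne b),\qquad \sum_a\e_a=1 .
\]
The $*$-conjugate of $Z=\sum_a z_a\e_a$ is $Z^*=\sum_a\overline{z_a}\,\e_a$. The bicomplex algebra $\BC_2$ has two more conjugations, $Z^\dagger=z_2\e_1+z_1\e_2$ and $\overline Z=(Z^\dagger)^*$.

\subsection{The learning problem}

We fix
\[
\kappa\ge16,\qquad 0<\eps\le 1/16,\qquad L=\log(1/\eps).
\]
The inputs $x_1,x_2,\dots\in\C^m$ are independent centered circular Gaussian vectors with covariance $R=\E\,\overline{x_\ell}\,x_\ell^T$. We call $R$ \emph{admissible} if $\kappa^{-1}I\le R\le I$. The desired outputs are $d_\ell=x_\ell^Tw_*$, where $w_*\in\C^m$ is unknown.

\begin{definition}[MLMS scheme]
A scheme of length $T$ over $\BC_n$ consists of deterministic step sizes $\mathsf M_1,\dots,\mathsf M_T\in\BC_n$ and a $\C$-linear readout $\varphi:\BC_n\to\C$. Starting from $\mathsf W_0=0\in\BC_n^m$, it computes
\begin{equation}\label{eq:rule}
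\mathsf W_\ell=\mathsf W_{\ell-1}+\mathsf M_\ell\,(d_\ell-x_\ell^T\mathsf W_{\ell-1})\,\overline{x_\ell},
\qquad \widehat w=\varphi(\mathsf W_T),
\end{equation}
where $\varphi$ acts on each entry. The scheme is $\eps$-accurate for $R$ if
\[
\E|\widehat w-w_*|^2\le\eps|w_*|^2\qquad\text{for all }w_*\in\C^m .
\]
We write $T_n=T_n(m,\kappa,\eps)$ for the least length of a scheme over $\BC_n$ which is $\eps$-accurate for all admissible $R$.
\end{definition}

\begin{remark}\label{rem:carrier}
The first BLMS rule and the MLMS rule of \cite{ADV} add $2\mu\,\mathsf E\,\mathsf X^*$ to the weight $\mathsf W$, where $\mathsf E=\mathsf D-\mathsf X^T\mathsf W$ and $\mu>0$. Choose \emph{carriers} $Z_\ell\in\BC_n$ and feed this rule with $\mathsf X_\ell=Z_\ell x_\ell$ and $\mathsf D_\ell=Z_\ell d_\ell$. The result is \eqref{eq:rule} with $\mathsf M_\ell=2\mu Z_\ell Z_\ell^*$. The second BLMS rule adds $2\mu\,\mathsf E\,\overline{\mathsf X}$, and it gives \eqref{eq:rule} with $\mathsf M_\ell=2\mu Z_\ell\overline{Z_\ell}$. So all three algorithms are covered.
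\end{remark}

\subsection{The error polynomial}

Put $H_\ell=\overline{x_\ell}\,x_\ell^T$. A polynomial $P(z_1,\dots,z_T)$ is \emph{multi-affine} if it has degree at most one in each variable. For such $P$ we define the matrix $P(H)$ by substituting $H_\ell$ for $z_\ell$, with later factors written to the left.

\begin{proposition}\label{prop:rank}
For every scheme over $\BC_n$ there is a multi-affine polynomial $P$ with $P(0)=1$ and $w_*-\widehat w=P(H)w_*$. For every splitting of the variables into two groups $z'$ and $z''$, there are polynomials $F_a,G_a$ such that
\begin{equation}\label{eq:rank}
P(z)=\sum_{a=1}^{N}F_a(z')\,G_a(z''),\qquad N=2^n .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:rule} we have $w_*-\mathsf W_\ell=(I-\mathsf M_\ell H_\ell)(w_*-\mathsf W_{\ell-1})$. Hence we can take
\[
P(z)=1-\varphi(1)+\varphi\Big(\prod_{\ell=1}^T(1-\mathsf M_\ell z_\ell)\Big).
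\]
By commutativity the product is $F(z')G(z'')$, where $F$ and $G$ take values in $\BC_n$. Expanding $F$ in a basis gives \eqref{eq:rank} with $2^{n-1}+1\le 2^n$ terms.
\end{proof}

\section{Speed of the Multicomplex LMS algorithm}
\label{sec:speed}

\subsection{Accelerated MLMS algorithms}

Our first theorem confirms the prediction of \cite{ADV}. The learning rule is left unchanged, and the carriers only switch idempotent components on and off. Both theorems of this section are proved in Appendix~\ref{app:C}.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $m,n\ge1$ we have
\begin{equation}\label{eq:upper}
T_n\le \frac{C\,m\kappa L^2}{L+\Gamma}\qquad\text{with}\qquad \Gamma=\min\{n,\sqrt\kappa L\}.
\end{equation}
If $n\le\kappa^{1/3}$, the same bound holds with
\[
\Gamma=\min\Big\{2^n,\ \frac{n\log\kappa}{\log\log\kappa}\Big\}.
\]
Both bounds are achieved by the MLMS rule with a constant real step size and idempotent carriers.
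\end{theorem}

\subsection{The limits of MLMS algorithms}

The next theorem is the main result. It concerns a single covariance, so it applies even when the scheme is tuned to the input statistics.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge L^2\kappa^{C\log\log\kappa}$. There is an admissible covariance $R_0$, depending only on $m$ and $\kappa$, such that for every $n\ge 1$, every scheme over $\BC_n$ which is $\eps$-accurate for $R_0$ has length
\begin{equation}\label{eq:lower}
T\ \ge\ \frac{c\,m\kappa L^2}{L+\min\{2^n,\ n\log\kappa,\ \sqrt\kappa L\}} .
\end{equation}
If the entry $2^n$ is omitted from the minimum, it is enough that $m\ge C\kappa^2(L^2+\log\kappa)$.
\end{theorem}

For $n\le\kappa^{1/3}$ the two theorems agree to within a factor $C\log\log\kappa$, and for all $n$ to within a factor $C\log\kappa$. In the following cases they agree to within a constant.

\begin{corollary}\label{cor:sharp}
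Let $m\ge L^2\kappa^{C\log\log\kappa}$.
\begin{enumerate}
\item If $2^n\le\log\kappa$, then $T_n\asymp m\kappa L^2/(L+2^n)$.
\item If $L\ge\min\{2^n,n\log\kappa\}$, then $T_n\asymp m\kappa L$.
\item If $n\ge\sqrt\kappa L$, then $T_n\asymp m\sqrt\kappa L$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $2^n\le\log\kappa$, then $n\le\kappa^{1/3}$ and $2^n/n\le C\log\kappa/\log\log\kappa$. This gives (1). The other two statements follow by comparing \eqref{eq:upper} with \eqref{eq:lower}.
\end{proof}

The estimates in the introduction are the case $\eps=1/16$ of the two theorems.

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses the algebra only through Proposition~\ref{prop:rank}. It is therefore valid over any commutative associative unital complex algebra of dimension less than $2^n$. In particular it covers every linear combination of fewer than $2^n$ complex LMS filters with arbitrary deterministic step sizes. It also remains valid if independent centered noise is added to the $d_\ell$, since this adds an orthogonal term to the error.
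\end{remark}

\begin{remark}
The gain is in iterations and samples. A full iteration over $\BC_n$ updates $2^{n-1}$ complex filters, and \eqref{eq:lower} gives $2^nT_n\ge c\,m\kappa L$. Counted in this way, the total arithmetic is never of smaller order than that of the complex algorithm.
\end{remark}

\section{Speed of the Bicomplex LMS algorithms}
\label{sec:bicomplex}

Taking $n=1$ and $n=2$ in the two theorems, we obtain the following.

\begin{corollary}
If $m\ge L^2\kappa^{C\log\log\kappa}$, then $T_1\asymp T_2\asymp m\kappa L$. Hence, whatever the carriers and the readout, neither BLMS algorithm improves on the complex LMS algorithm by more than an absolute constant factor.
\end{corollary}

The obstacle is commutativity, and not the amount of memory. The $\dagger$-conjugation does not commute with multiplication by bicomplex numbers, and applying it to the weights lets the two components interact. This gives a bicomplex form of the momentum acceleration of \cite{Nes,JKKNS}.

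\begin{proposition}
Let $t=96m$ and $\beta=1-1/(2\sqrt\kappa)$. Run \eqref{eq:rule} over $\BC_2$ with $\mathsf M_\ell=\e_1/(2t)$, and after every $t$ iterations replace $\mathsf W$ by
\[
(1+\beta)\,\e_1\mathsf W+(\e_2-\beta\e_1)\,\mathsf W^\dagger .
\]
After $t\lceil4\sqrt\kappa L\rceil$ iterations, the $\e_2$-component of $\mathsf W$ is an $\eps$-accurate estimate of $w_*$ for every admissible $R$.
\end{proposition}

\begin{proof}
The replacement sends the components $(w_1,w_2)$ to $((1+\beta)w_1-\beta w_2,\,w_1)$, and it acts in the same way on the errors. So the errors in the $\e_2$-component follow the recursion of Lemma~\ref{lem:nesterov}, where the $B_j$ are the matrices of Lemma~\ref{lem:block} with $\mu=1/(2t)$. Here $1/(4\kappa)\le y_a\le1/2$ and $6/t=1/(16m)$. Lemma~\ref{lem:nesterov} applies with $\alpha=1/(2\sqrt\kappa)$ and gives the factor $2\eps^2\le\eps$.
\end{proof}

For large $\kappa$, Theorem~\ref{thm:lower} shows that the MLMS algorithm needs at least $c\sqrt\kappa L/\log\kappa$ imaginary units to do as well.

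Three questions remain open. We have not removed the factor $\log\log\kappa$ between the two bounds. We do not treat step sizes chosen from the data. Nor do we treat dependent inputs, such as those of a tapped delay line.

\appendix

\section{Mean square theory of the Complex LMS Algorithm}
\label{app:A}

After a unitary change of coordinates we may assume that $R=\diag(\lambda_1,\dots,\lambda_m)$. For $J\subset\{1,\dots,T\}$ we write $\partial_J=\prod_{\ell\in J}\partial/\partial z_\ell$.

\subsection*{A formula for the second moment}

A \emph{path} $\gamma$ consists of a set of jump times $J=\{\ell_1<\dots<\ell_j\}$, possibly empty, and of indices $a_0,\dots,a_j\in\{1,\dots,m\}$, not necessarily distinct. Put $\ell_0=0$ and $\ell_{j+1}=T+1$. We write $\partial_JP(\gamma)$ for the value of $\partial_JP$ at the point with $z_\ell=\lambda_{a_i}$ for $\ell_i<\ell<\ell_{i+1}$. This is well defined for multi-affine $P$, because $\partial_JP$ does not involve the variables in $J$.

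\begin{lemma}\label{lem:path}
For multi-affine $P$ and $v\in\C^m$,
\[
\E\big|(P(H)v)_a\big|^2=\sum_{\gamma:\ a_j=a}|v_{a_0}|^2\,\Big(\prod_{i=1}^j\lambda_{a_{i-1}}\lambda_{a_i}\Big)\,|\partial_JP(\gamma)|^2 .
\]
The term with $J=\emptyset$ equals $|\E(P(H)v)_a|^2$.
\end{lemma}

\begin{proof}
Write $H_\ell=R+\Xi_\ell$. Expanding each monomial gives
\[
(P(H)v)_a=\sum_{\gamma:\ a_j=a}v_{a_0}\,\partial_JP(\gamma)\prod_{i=1}^j(\Xi_{\ell_i})_{a_ia_{i-1}} .
\]
The $\Xi_\ell$ are independent and centered, so terms with different sets $J$ are orthogonal. The Gaussian fourth moments give $\E\,(\Xi_\ell)_{ab}\overline{(\Xi_\ell)_{ab'}}=\lambda_a\lambda_b\delta_{bb'}$. Applying this from the last jump backwards, we see that distinct paths with the same $J$ and the same final index also give orthogonal terms, and that each term has the stated mean square.
\end{proof}

\subsection*{Fluctuations of a block of LMS steps}

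\begin{lemma}\label{lem:block}
Let $R$ be admissible, $0<\mu\le1/(2m)$, $B=(I-\mu H_t)\cdots(I-\mu H_1)$ and $y_a=1-(1-\mu\lambda_a)^t$. Then $\E B=I-\diag(y_a)$ and
\[
\E\big|((B-\E B)v)_a\big|^2\le\frac6t\,y_a\sum_b y_b|v_b|^2 .
\]
\end{lemma}

\begin{proof}
The formula for the mean follows from independence. Define sequences on the nonnegative integers by
\[
g_a(i)=\mu\lambda_a(1-\mu\lambda_a)^i,\qquad F(i)=\mu\sum_b\lambda_b\,g_b(i-1),\qquad U=\sum_{j\ge0}F^{*j},
\]
where $F(0)=0$ and $*$ denotes convolution. Apply Lemma~\ref{lem:path} to $\prod_\ell(1-\mu z_\ell)$ and use $(1-\mu\lambda)^2\le1-\mu\lambda$. The coefficient of $|v_b|^2$ in the variance is then at most
\begin{equation}\label{eq:conv}
\sum_{i+i'+i''=t-1}g_a(i)\,U(i')\,g_b(i'').
\end{equation}

The sequence $g_a$ decreases, has total sum $1$, and its first $t$ terms add up to $y_a$. Hence $(i+1)g_a(i)\le1$ for all $i$, and $(i+1)g_a(i)\le y_a$ for $i<t$. Since $\mu\tr R\le1/2$, we get $\sum_iF(i)\le1/2$ and $iF(i)\le1/2$. It follows that $\sum_iU(i)\le2$ and $iU(i)\le\sum_j j2^{-j}=2$.

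Now multiply \eqref{eq:conv} by $t=(i+1)+i'+i''$. Each of the three resulting sums is at most $2y_ay_b$.
\end{proof}

\subsection*{Nesterov's recursion with random blocks}

\begin{lemma}\label{lem:nesterov}
Let $0<\alpha\le1/4$, $\beta=1-\alpha$ and $\alpha^2\le y_a\le1/2$ for all $a$. Let $B_1,B_2,\dots$ be independent random matrices with $\E B_j=I-\diag(y_a)$ and
\[
\E\big|((B_j-\E B_j)v)_a\big|^2\le\frac{y_a}{16m}\sum_by_b|v_b|^2\qquad(v\in\C^m).
\]
Let $v^{-1}=v^0$ be fixed and $v^{j+1}=B_{j+1}\big(v^j+\beta(v^j-v^{j-1})\big)$. Then $\E|v^K|^2\le2e^{-\alpha K}|v^0|^2$.
\end{lemma}

\begin{proof}
For $z,z'\in\C$ and $\delta=z-z'$ put
\begin{align*}
V_a(z,z')&=|z|^2-(1-y_a)(1+\beta)\Re(z\overline{z'})+(1-y_a)\beta|z'|^2\\
&=y_a|z|^2+(1-y_a)\big(\alpha\Re(z\overline\delta)+\beta|\delta|^2\big).
\end{align*}
The first expression shows that
\[
V_a\big((1-y_a)(z+\beta\delta),\,z\big)=\beta(1-y_a)\,V_a(z,z').
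\]
It also shows that a centered perturbation of the first argument increases the mean of $V_a$ by its variance. The second expression, together with $\alpha|z||\delta|\le(y_a|z|^2+|\delta|^2)/2$, gives
\[
V_a(z,z')\ge\tfrac12y_a|z|^2+\tfrac18|\delta|^2\ge\tfrac18y_a|z+\beta\delta|^2 .
\]
So the numbers $V_a^j=\E V_a(v^j_a,v_a^{j-1})$ satisfy
\[
V_a^{j+1}\le\beta(1-y_a)V_a^j+\frac{y_a}{2m}\sum_bV_b^j .
\]
Let $S_j=\sum_aV_a^j/y_a$. Since $\beta\ge1/2$, we obtain $S_{j+1}\le\beta S_j$. Finally $S_0=|v^0|^2$ and $S_K\ge\frac12\E|v^K|^2$.
\end{proof}

\section{Calculus of error polynomials}
\label{app:B}

Put $k=\lfloor m/3\rfloor$ and $\lambda_-=1/\kappa$. We define $R_0$ as the diagonal matrix with the following entries: $k$ copies of $\lambda_-$, the midpoints of the $k$ equal subintervals of $[\lambda_-,1]$, and $m-2k\ge k$ copies of $1$. In this appendix $P$ is the error polynomial of a scheme of length $T$ over $\BC_n$ which is $\eps$-accurate for $R_0$. We write
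\[
\Theta=T/k,\qquad N=2^n,\qquad \one=(1,\dots,1).
\]

\subsection*{Smoothed values}

For a multi-affine polynomial $Q$ and $\tau\ge0$, put
\[
\Phi_Q(z,\tau)=\sum_J\tau^{|J|}\,|\partial_JQ(z)|^2,\qquad \Phi=\Phi_P .
\]
In particular $\Phi_Q(z,0)=|Q(z)|^2$. If $\eta$ has independent centered coordinates with $\E|\eta_\ell|^2\le\tau$, then Taylor's formula gives
\begin{equation}\label{eq:smooth}
\E\, Q(z+\eta)=Q(z),\qquad \E|Q(z+\eta)|^2\le\Phi_Q(z,\tau),
\end{equation}
with equality when all the variances are $\tau$. Keeping in Lemma~\ref{lem:path} only the paths which stay at the eigenvalue $1$, we get
\begin{equation}\label{eq:top}
\Phi(\one,k)\le\eps .
\end{equation}

We shall use twice the fact that inequalities between positive semidefinite Hermitian forms can be tensored: if $0\le A_b\le c_bA_b'$ for each $b$, then $\bigotimes_b A_b\le(\prod_b c_b)\bigotimes_b A_b'$.

\begin{lemma}\label{lem:shift}
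If $\tau\le k/2$, then
\[
\Phi_Q(z,\tau)\le\Phi_Q(\one,k)\,\exp\Big(\frac2k\sum_\ell|z_\ell-1|^2\Big).
\]
\end{lemma}

\begin{proof}
As forms in $Q$, both sides are tensor products over the variables. So it is enough to treat $Q=a+b(z-1)$. With $\delta=z-1$, the Cauchy--Schwarz inequality gives
\[
|a+b\delta|^2+\tau|b|^2\le\Big(1+\frac{2|\delta|^2}k\Big)\Big(|a|^2+\frac k2|b|^2\Big)+\frac k2|b|^2\le e^{2|\delta|^2/k}\big(|a|^2+k|b|^2\big).\qedhere
\]
\end{proof}

\subsection*{Points with few bursts}

Let $u=\lceil\log\kappa\rceil\ge3$. We cut time into $\nu=\lceil\Theta/u\rceil$ blocks of $uk$ consecutive indices, completing the last block with variables on which $P$ does not depend. For $h\in\C^\nu$, let $z(h)$ be the point whose coordinates in the block $b$ all equal $\lambda_-+h_b$.

\begin{lemma}\label{lem:burst}
Let $\tau\le k/\kappa^2$. If $|h_b|\le2$ for all $b$, and $h$ has at most $S$ nonzero entries, then
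\[
\Phi(z(h),\tau)\le\eps\,e^{24uS}.
\]
\end{lemma}

\begin{proof}
For a multi-affine polynomial $Q$ in the variables of one block, define
\[
\|Q\|^2=\sum_{J,\pi}\Big(\prod_{i=1}^{|J|}k\,\pi_{i-1}\pi_i\Big)\,|\partial_JQ(\pi)|^2 .
\]
Here $J$ runs over the subsets of the block, and $\pi=(\pi_0,\dots,\pi_{|J|})$ runs over the sequences in $\{\lambda_-,1\}$ which begin and end with $\lambda_-$. The derivative is evaluated at the step function with jump times $J$ and successive values $\pi_i$.

Apply Lemma~\ref{lem:path} to a coordinate vector with eigenvalue $\lambda_-$. Keep only the paths which use the eigenvalues $\lambda_-$ and $1$ and are at $\lambda_-$ at every boundary between blocks. At each jump there are at least $k$ indices with the prescribed eigenvalue. So the tensor product of the forms $\|\cdot\|^2$ is at most $\eps$ on $P$. It is therefore enough to prove, for one block, that
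\begin{equation}\label{eq:oneblock}
\Phi_Q\big((\lambda_-+h_b)\one,\tau\big)\le
\begin{cases}\|Q\|^2&\text{if }h_b=0,\\ e^{24u}\|Q\|^2&\text{if }|h_b|\le2.\end{cases}
\end{equation}
The first case follows by keeping the constant sequences $\pi$, since $\tau\le k\lambda_-^2$.

For the second case, expand $Q$ in the variables $y_\ell=z_\ell-\lambda_-$ and group the monomials by their first and last variable:
\[
Q=Q_\emptyset+\sum_sy_sQ_s+\sum_{s<t}y_sy_tQ_{st}.
\]
Here $Q_\emptyset$ and $Q_s$ are constants, and $Q_{st}$ depends only on the variables strictly between $s$ and $t$. It is $\partial_s\partial_tQ$ with the variables outside $[s,t]$ set equal to $\lambda_-$. In $\|Q\|^2$ we keep the terms with at most one jump, and the terms which go up to $1$ at time $s$, stay at $1$, and come down at time $t$, with no jumps outside $[s,t]$. This gives
\begin{equation}\label{eq:three}
\|Q\|^2\ge|Q_\emptyset|^2+\frac{k}{\kappa^2}\sum_s|Q_s|^2+\frac{k^2}{\kappa^2}\sum_{s<t}\Phi_{Q_{st}}(\one,k).
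\end{equation}

Now let $y_\ell=h_b+\eta_\ell$, with $\eta_\ell$ independent and centered of variance $\tau$, and let $\|\cdot\|_2$ be the root mean square. Suppose that each $F_s$ depends only on the $\eta_\ell$ with $\ell>s$, or that each depends only on those with $\ell<s$. Then the products $\eta_sF_s$ are orthogonal, and so
\[
\Big\|\sum_sy_sF_s\Big\|_2\le\big(2\sqrt{uk}+\sqrt\tau\big)\Big(\sum_s\|F_s\|_2^2\Big)^{1/2}\le3\sqrt{uk}\,\Big(\sum_s\|F_s\|_2^2\Big)^{1/2}.
\]
We apply this once to the single sum in $Q$ and twice to the double sum. Since $|\lambda_-+h_b-1|\le3$, Lemma~\ref{lem:shift} gives $\|Q_{st}\|_2^2\le e^{18u}\Phi_{Q_{st}}(\one,k)$. With \eqref{eq:three} we obtain
\[
\|Q\|_2\le\big(1+3\kappa\sqrt u+9\kappa u\,e^{9u}\big)\|Q\|\le e^{12u}\|Q\|,
\]
which is \eqref{eq:oneblock}.
\end{proof}

\subsection*{An exchange inequality}

We now use commutativity. Products of vectors are taken coordinate by coordinate.

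\begin{lemma}\label{lem:exchange}
Let $\xi$ be a random vector with finitely many values and with $|\xi_\ell|\le1/2$ for all $\ell$. Let $\xi'$ be an independent copy of $\xi$. Then
\[
\Phi(z,\tau)\le N\;\E\,\Phi(z+\xi-\xi',\,\tau+1).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be a vector of independent fair signs, and let $\eta$ have independent centered coordinates of variance $\tau$. We take $\sigma,\eta,\xi,\xi'$ independent. For fixed $\sigma$ and $\eta$, consider
\[
G(\xi,\xi')=P\big(z+\eta+(\one+\sigma)\xi-(\one-\sigma)\xi'\big).
\]
The vector $\xi$ enters only the variables with $\sigma_\ell=1$, and $\xi'$ only the others. By \eqref{eq:rank}, the matrix with entries $\sqrt{\Pr(\xi)\Pr(\xi')}\,G(\xi,\xi')$ has rank at most $N$. The squared modulus of its trace is therefore at most $N$ times its squared Hilbert--Schmidt norm, that is,
\[
|\E_\xi\, G(\xi,\xi)|^2\le N\,\E_{\xi,\xi'}|G(\xi,\xi')|^2 .
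\]
Average this inequality over $\sigma$ and $\eta$. On the left, $G(\xi,\xi)=P(z+\eta+2\sigma\xi)$ has mean $P(z+\eta)$ with respect to $\sigma$. By Jensen's inequality the average of the left side is at least $\Phi(z,\tau)$. On the right, the argument of $P$ is $z+\xi-\xi'$ plus the vector $\eta+\sigma(\xi+\xi')$. Given $\xi$ and $\xi'$, this vector has independent centered coordinates of variance at most $\tau+1$, so \eqref{eq:smooth} applies.
\end{proof}

Repeated exchanges turn a constant point into a point with few bursts. This gives the key estimate of the paper.

\begin{proposition}\label{prop:growth}
Let $k\ge400u\kappa^2$ and $\tau\le k/(2\kappa^2)$. For all complex $\zeta$ with $|\zeta|\le1$,
\[
\Phi\big((\lambda_-+\zeta)\one,\tau\big)\le\eps\,\exp\big(C(n\log\kappa+\Theta|\zeta|+\Theta/\kappa)\big).
\]
\end{proposition}

\begin{proof}
Write $\zeta=\omega|\zeta|$ with $|\omega|=1$. We define a Markov chain $h^0,h^1,\dots$ in $[0,2]^\nu$, starting from $h^0_b=|\zeta|$ for all $b$. Call a block \emph{active} if $0<h_b<1$, and \emph{full} if $h_b\ge1$. In one round we pair the active blocks by some fixed rule, leaving out at most one. Independently for each pair $(b,b')$, named so that $h_b\le h_{b'}$, we replace $(h_b,h_{b'})$ by
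\[
(0,\ h_{b'}+h_b),\qquad (h_b,\ h_{b'}),\qquad\text{or}\qquad(2h_b,\ h_{b'}-h_b),
\]
with probabilities $1/4$, $1/2$ and $1/4$. The other blocks do not change.

Given the present state, the increment of $z(\omega h)$ has the law of $\xi-\xi'$, where $\xi$ equals $\pm\omega h_b/2$ on the block $b$ and $\mp\omega h_b/2$ on the block $b'$, with one fair sign for each pair, and vanishes elsewhere. Put $j_*=200u$. Applying Lemma~\ref{lem:exchange} in each of $j_*$ rounds gives
\[
\Phi\big((\lambda_-+\zeta)\one,\tau\big)\le N^{j_*}\,\E\,\Phi\big(z(\omega h^{j_*}),\tau+j_*\big),
\]
and $\tau+j_*\le k/\kappa^2$. The sum $\sum_bh_b=\nu|\zeta|$ is conserved, so at most $\nu|\zeta|$ blocks are full. Let $A_j$ be the number of active blocks of $h^j$ minus one, or $0$ if there are none. By Lemma~\ref{lem:burst},
\begin{equation}\label{eq:chain}
\Phi\big((\lambda_-+\zeta)\one,\tau\big)\le\eps\,N^{j_*}\,e^{24u(1+\nu|\zeta|)}\;\E\,e^{24uA_{j_*}} .
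\end{equation}

The state $h^j$ gives at least $A_j/2$ pairs. In each of them the first outcome, of probability $1/4$, removes an active block, and no block ever becomes active. So for $x\ge0$,
\begin{align*}
\E\big[(1+x)^{A_{j+1}}\,\big|\,h^j\big]&\le(1+x)^{A_j}\Big(1-\frac{x}{4(1+x)}\Big)^{A_j/2}\\
&=\big((1+x)(1+\tfrac34x)\big)^{A_j/2}\le(1+\tfrac78x)^{A_j}.
\end{align*}
We iterate this from $x=e^{24u}-1$. Since $(7/8)^{200u}\le e^{-25u}$, we find
\[
\E\,e^{24uA_{j_*}}\le(1+e^{-u})^\nu\le e^{\nu/\kappa}.
\]
Inserting this in \eqref{eq:chain}, with $N=2^n$ and $\nu\le1+\Theta/u$, proves the proposition.
\end{proof}

\subsection*{Exponential polynomials}

An \emph{exponential polynomial of order at most $N'$} is a solution of an equation $\prod_{a=1}^{N'}(d/ds-\omega_a)g=0$. We call the $\omega_a$ its exponents.

We shall use two classical results, both proved in \cite[Chapters 1 and 4]{Peller}. The first is the theorem of Adamjan, Arov and Kre\u{\i}n \cite{AAK}: if a bounded Hankel matrix $(a_{i+j})_{i,j\ge0}$ is within $\delta$, in operator norm, of an operator of rank at most $N$, then it is within $\delta$ of a bounded Hankel matrix $(b_{i+j})_{i,j\ge0}$ of rank at most $N$. The second is Kronecker's theorem: for such a matrix, $\sum_jb_j\omega^{-j-1}$ is a rational function with at most $N$ poles, counted with multiplicity, all in the open unit disc.

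We also need an inequality of Tur\'an's type.

\begin{lemma}\label{lem:turan}
Let $g$ be an exponential polynomial of order at most $N'$ whose exponents satisfy $|\omega_a|\le N'/(4r)$. Then
\[
\max_{|s|\le r}|g(s)|\le C^{N'}\max_{0\le s\le r}|g(s)| .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $g(s)=\sum_ac_ae^{\omega_as}$ with $N'$ distinct exponents. Put $\Delta=r/N'$ and $\zeta_a=e^{\omega_a\Delta}$, so that $|\zeta_a-1|\le0.3$. Fix $s$ with $|s|\le r$. On the disc $|\zeta-1|\le1/2$, the principal branch of $\zeta^{s/\Delta}$ is bounded by $2^{N'}$. By Cauchy's formula, its divided differences of order $j$ at the points $\zeta_a$ are bounded by $2^{N'}5^{j+1}$. Newton's formula then shows that its interpolating polynomial $\sum_{j<N'}\pi_j\zeta^j$ satisfies $\sum_j|\pi_j|\le C^{N'}$. Finally,
\[
g(s)=\sum_ac_a\zeta_a^{s/\Delta}=\sum_{j<N'}\pi_j\,g(j\Delta).\qedhere
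\]
\end{proof}

\section{Proofs of the two main theorems}
\label{app:C}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Here $\mu=1/(2m)$. We write $\mathcal T_i$ for the Chebyshev polynomials, so that $\mathcal T_i(\cos\theta)=\cos i\theta$. By their recurrence, the moduli of the coefficients of $\mathcal T_i$ add up to at most $3^i$.

\begin{proposition}\label{prop:construction}
Let $K,q\ge1$ be integers with $(q+1)^K\le2^{n-1}$ and $Kq\ge L$. Then
\[
T_n\le Cm\Big(Kq\,25^q+\frac{\kappa L^2}{Kq}\Big).
\]
\end{proposition}

\begin{proof}
Put
\[
t=\Big\lceil10^5\,m\Big(25^q+\frac{\kappa L^2}{(Kq)^2}\Big)\Big\rceil .
\]
We use $K$ stages of $qt$ iterations each, which gives the stated length. For $0\le i\le q$, let $B_j^{(i)}$ be the ordered product of the matrices $I-\mu H_\ell$ over the first $it$ times of the stage $j$. In particular $B_j^{(0)}=I$.

\emph{The carriers.} Assign distinct basis idempotents $\e_\iota$ to the words $\iota\in\{0,\dots,q\}^K$. For $\ell$ in the stage $j$, let $Z_\ell$ be the sum of those $\e_\iota$ for which $\ell$ is among the first $\iota_jt$ times of that stage. Take $\mathsf M_\ell=\mu Z_\ell Z_\ell^*=\mu Z_\ell$, which is of the form described in Remark~\ref{rem:carrier}. The $\e_\iota$-component of $w_*-\mathsf W_T$ is then
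\begin{equation}\label{eq:words}
B_K^{(\iota_K)}\cdots B_1^{(\iota_1)}w_* .
\end{equation}
By the choice of $\varphi$, the final error can be made any linear combination of the vectors \eqref{eq:words} whose coefficients add up to $1$.

Let $\pi(s)=\sum_{i=0}^q\pi_is^i$ satisfy $\pi(1)=1$ and $\sum_{i\ge1}|\pi_i|\le3^q$, and put $B_j=\sum_i\pi_iB_j^{(i)}$. Both $B_K\cdots B_1w_*$ and the vector $v^K$ of Lemma~\ref{lem:nesterov} with $v^0=w_*$ are such linear combinations. Their coefficients depend only on $\pi$, $\alpha$ and $K$. Put
\[
s_a=(1-\mu\lambda_a)^t\le e^{-t/(2m\kappa)},\qquad \chi_a=\min\{1,\,q(1-s_a)\}.
\]
Then $\E B_j=\diag(\pi(s_a))$. Since $1-s_a^i\le\chi_a$ for $i\le q$, Lemma~\ref{lem:block} and Minkowski's inequality give
\begin{equation}\label{eq:stage}
\E\big|((B_j-\E B_j)v)_a\big|^2\le\frac{6\cdot9^q}{t}\,\chi_a\sum_b\chi_b|v_b|^2 .
\end{equation}

\emph{The case $K<16L$.} Let $\theta=(L/K+2)/q\le33L/(Kq)$, and take
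\[
\pi(s)=\frac{\mathcal T_q(s\cosh\theta)}{\cosh q\theta}.
\]
The bound on the coefficients holds because $\cosh^q\theta\le\cosh q\theta$. Since $t\ge m\kappa\theta^2$, we have $s_a\le e^{-\theta^2/2}\le1/\cosh\theta$. Hence
\[
|\pi(s_a)|^2\le(\cosh q\theta)^{-2}\le\tfrac12e^{-L/K}.
\]
By \eqref{eq:stage} and $q\ge L/K$,
\[
\E|(B_j-\E B_j)v|^2\le\frac{6\cdot9^qm}{t}|v|^2\le\tfrac12e^{-q}|v|^2\le\tfrac12e^{-L/K}|v|^2 .
\]
So $\E|B_jv|^2\le e^{-L/K}|v|^2$. The stages are independent, and therefore $\E|B_K\cdots B_1w_*|^2\le\eps|w_*|^2$.

\emph{The case $K\ge16L$.} Let $\alpha=2L/K\le1/8$, and take $\pi=1-y$ with
\[
y(s)=\frac1{4q}\sum_{i=1}^q\big(1-\mathcal T_i(s)\big).
\]
We claim that
\begin{equation}\label{eq:fejer}
\tfrac1{30}\min\{1,\,q^2(1-s)\}\le y(s)\le\tfrac12\qquad(0\le s\le1).
\end{equation}
The upper bound is clear. Write $s=\cos\theta$ with $0\le\theta\le\pi/2$; in this paragraph $\pi$ is the number. If $q\theta\le\pi$, then $1-\cos i\theta\ge2i^2\theta^2/\pi^2$ and $\theta^2\ge2(1-s)$, so $y(s)\ge q^2(1-s)/(3\pi^2)$. If $q\theta>\pi$, then $\sum_{i=1}^q\cos i\theta\le1/(2\sin(\theta/2))\le q/2$, so $y(s)\ge1/8$. This proves \eqref{eq:fejer}.

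For $y_a=y(s_a)$ we deduce that $\chi_a\le30y_a$ and
\[
y_a\ge\frac1{60}\min\Big\{1,\frac{q^2t}{2m\kappa}\Big\}\ge\alpha^2 .
\]
Moreover $5400\cdot9^q/t\le1/(16m)$. By \eqref{eq:stage}, Lemma~\ref{lem:nesterov} applies and gives $\E|v^K|^2\le2\eps^2|w_*|^2\le\eps|w_*|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For one step of the complex algorithm,
\[
\E|(I-\mu H_1)v|^2=|(I-\mu R)v|^2+\mu^2\tr R\sum_a\lambda_a|v_a|^2\le(1-\mu/\kappa)|v|^2 .
\]
Hence $T_n\le\lceil2m\kappa L\rceil$ for all $n$, which settles the case $n=1$. We use this bound when $Kq<L$, and Proposition~\ref{prop:construction} otherwise. We obtain
\[
T_n\le\frac{Cm\kappa L^2}{L+Kq}\qquad\text{whenever}\qquad(q+1)^K\le2^{n-1},\quad 25^q(Kq)^2\le C\kappa L^2 .
\]

Let $n\ge2$. The choice $q=1$, $K=\min\{n-1,\lceil\sqrt\kappa L\rceil\}$ gives \eqref{eq:upper}. If $n\le\kappa^{1/3}$, we choose
\[
q=\min\big\{2^{n-1}-1,\ \lceil\tfrac1{20}\log\kappa\rceil\big\},\qquad K=\Big\lfloor\frac{n-1}{\log_2(q+1)}\Big\rfloor\ge1 .
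\]
Then $25^q(Kq)^2\le C\kappa^{1/6}\kappa^{2/3}\log^2\kappa\le C\kappa$. According to which entry gives the minimum, we have $Kq\ge2^n/4$ or $Kq\ge c\,n\log\kappa/\log\log\kappa$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

We keep the notation of Appendix~\ref{app:B}. We may assume that $\Theta\le\kappa L$, since otherwise \eqref{eq:lower} holds. We must prove the three inequalities
\begin{equation}\label{eq:goal}
\Theta\ge c\sqrt\kappa L,\qquad \Theta\ge\frac{c\kappa L^2}{L+n\log\kappa},\qquad \Theta\ge\frac{c\kappa L^2}{L+N}.
\end{equation}
Steps 1 to 3 use only that $m\ge C\kappa^2(L^2+\log\kappa)$. Put
\[
p(z)=P(z\one),\qquad f(s)=\eps^{-1/2}\,p(\lambda_-+s/\Theta).
\]
Since $P(0)=1$, we have $f(-\Theta/\kappa)=e^{L/2}$.

\medskip
\noindent\emph{Step 1: $|f|\le2$ on $[0,\Theta/2]$.} By \eqref{eq:top} and Lemma~\ref{lem:shift},
\begin{equation}\label{eq:crude}
|p(z)|\le\sqrt\eps\,e^{\Theta|z-1|^2}\qquad(z\in\C).
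\end{equation}
Let $\tilde p$ be the Taylor polynomial of $p$ at $1$ of degree $j=\lceil6\Theta\rceil+2$. Cauchy's estimates on $|z-1|=2$ give $|p-\tilde p|\le\sqrt\eps\,e^{4\Theta}2^{-j}\le\sqrt\eps/4$ on $[\lambda_-,1]$.

The terms with $J=\emptyset$ in Lemma~\ref{lem:path} show that $|p|\le\sqrt\eps$ at the eigenvalues of $R_0$. Every point of $[\lambda_-,1]$ is within $(1-\lambda_-)/(2k)$ of such an eigenvalue. Let $S$ be the maximum of $|\tilde p|$ on $[\lambda_-,1]$. Markov's inequality gives $|\tilde p\,'|\le2j^2S/(1-\lambda_-)$ on this interval, and so $S\le\frac54\sqrt\eps+j^2S/k$. Our assumption on $m$ ensures that $k\ge4j^2$. Thus $S\le\frac53\sqrt\eps$, and $|p|\le2\sqrt\eps$ on $[\lambda_-,1]$.

\medskip
\noindent\emph{Step 2: a growth bound for $f$ gives a lower bound for $\Theta$.} Suppose that $\Theta/\kappa\le r\le\Theta/2$, and that $|f|\le2e^{Dr}$ on $|s|\le r$, where $D>0$. We claim that
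\begin{equation}\label{eq:two}
\Theta\ge\frac{c\,\kappa L^2}{D^2r}.
\end{equation}
The function $\log|f(r\zeta^2)/2|$ is subharmonic on the upper half of the unit disc. It is at most $0$ on the diameter, by Step 1, and at most $Dr$ on the arc. So it lies below the bounded harmonic function $\frac{2Dr}\pi\arg\frac{1+\zeta}{1-\zeta}$. We evaluate at the point of the positive imaginary axis where $r\zeta^2=-\Theta/\kappa$. Since $L\ge4\log2$, we get
\[
\frac L4\le\frac L2-\log2\le\frac{4Dr}\pi\arctan\sqrt{\frac\Theta{\kappa r}}\le\frac{4D}\pi\sqrt{\frac{r\Theta}\kappa},
\]
which is \eqref{eq:two}.

\medskip
\noindent\emph{Step 3: the first two inequalities.} By \eqref{eq:crude} we can take $r=\Theta/2$ and $D=9/2$ in Step 2. This gives $\Theta^2\ge c\kappa L^2$, the first inequality in \eqref{eq:goal}.

Next let $r=L+n\log\kappa\ge\Theta/\kappa$. If $r>\Theta/2$, then $2r\Theta\ge\Theta^2\ge c\kappa L^2$. If $r\le\Theta/2$, then Proposition~\ref{prop:growth} with $\tau=0$ gives $|f|\le e^{Cr}$ on $|s|\le r$, and Step 2 applies. In both cases the second inequality follows.

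\medskip
\noindent\emph{Step 4: a Hankel matrix of nearly low rank.} From now on
\[
r=L+N,\qquad \rho=n\log\kappa,\qquad \tau=k/(2\kappa^2)\ge1 .
\]
Let $A\ge2$ be a large absolute constant, to be fixed below. If $\rho\le Ar$, then the third inequality in \eqref{eq:goal} follows from the second. So assume that $\rho>Ar$. Then $\log\kappa\ge A2^n/n$, which implies $\log\kappa\ge A$ and $n\le C\log\log\kappa$. Since $\Theta\ge c\sqrt\kappa$, we have $2\rho\le\Theta$ once $A$ is large. As $\Theta/\kappa\le L\le\rho$, Proposition~\ref{prop:growth} gives an absolute constant $C_1$, independent of $A$, such that
\begin{equation}\label{eq:C1}
|f(s)|^2\le\eps^{-1}\Phi\big((\lambda_-+s/\Theta)\one,\tau\big)\le e^{2C_1\rho}\qquad(|s|\le2\rho).
\end{equation}
Put $j_0=\lfloor A\rho/4\rfloor$ and $a_j=f^{(j)}(0)/A^j$. For $j\le2j_0$ we have $j!\le(A\rho/2)^j$, so Cauchy's estimates give $|a_j|\le e^{C_1\rho}2^{-j}$.

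For a vector $\sigma$ of independent fair signs, consider
\[
G(s,s')=\eps^{-1/2}\,P\Big(\lambda_-\one+\frac{s(\one+\sigma)+s'(\one-\sigma)}\Theta\Big).
\]
By \eqref{eq:rank}, the matrix
\[
\mathcal G=\big(A^{-i-j}\,\partial_s^i\partial_{s'}^jG(0,0)\big)_{0\le i,j\le j_0}
\]
has rank at most $N$ for every $\sigma$. The argument of $P$ is the constant point $z=(\lambda_-+(s+s')/\Theta)\one$ plus $\sigma(s-s')/\Theta$. If $|s|=|s'|=\rho$, then $|s-s'|\le\Theta$, and \eqref{eq:C1} gives
\[
\E_\sigma|G(s,s')-f(s+s')|^2\le\eps^{-1}\sum_{J\ne\emptyset}|\partial_JP(z)|^2\le\tau^{-1}e^{2C_1\rho}.
\]
Fix $\sigma$ for which the mean of $|G(s,s')-f(s+s')|^2$ over the torus $|s|=|s'|=\rho$ obeys this bound. For $i,j\le j_0$ we have $i!\,j!\le(A\rho)^{i+j}$. By Parseval's identity, the Hilbert--Schmidt distance from $\mathcal G$ to $(a_{i+j})_{0\le i,j\le j_0}$ is therefore at most $\tau^{-1/2}e^{C_1\rho}$.

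Put $\tilde a_j=a_j$ for $j\le j_0$, and $\tilde a_j=0$ for $j>j_0$. The infinite Hankel matrix $(\tilde a_{i+j})$ vanishes outside $0\le i,j\le j_0$. It is thus within
\[
\delta=e^{C_1\rho}\big(\tau^{-1/2}+(j_0+1)2^{-j_0}\big)
\]
of an operator of rank at most $N$.

\medskip
\noindent\emph{Step 5: the third inequality.} The theorem of Adamjan, Arov and Kre\u{\i}n provides a bounded Hankel matrix $(b_{i+j})$ of rank at most $N$ with $|b_j-\tilde a_j|\le\delta$ for all $j$. Put
\[
g(s)=\sum_{j\ge0}b_j\frac{(As)^j}{j!}.
\]
This is the sum of the residues in $\omega$ of $e^{As\omega}\sum_jb_j\omega^{-j-1}$. By Kronecker's theorem, $g$ is an exponential polynomial of order at most $N$ whose exponents have modulus less than $A$.

For $|s|\le r\le\rho/A$, the Taylor remainder of $f$ after degree $j_0$ is at most $e^{C_1\rho}2^{-j_0}$. Hence
\[
|f(s)-g(s)|\le\delta e^{\rho}+e^{C_1\rho}2^{-j_0}\le e^{(C_1+1)\rho}\big(\tau^{-1/2}+(j_0+2)2^{-j_0}\big).
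\]
We now fix $A$ so large that the term containing $2^{-j_0}$ is at most $1/2$ for all $\rho\ge1$. The term containing $\tau^{-1/2}$ is also at most $1/2$. Indeed $e^\rho=\kappa^n$ with $n\le C\log\log\kappa$, so this follows from the hypothesis on $m$ when its constant is large enough. Thus $|f-g|\le1$ on $|s|\le r$.

By Step 1, $|g|\le3$ on $[0,r]$. Lemma~\ref{lem:turan} with $N'=\lceil4Ar\rceil\ge N$ then gives $|f|\le1+3C^{N'}\le2e^{Cr}$ on $|s|\le r$. Since $\Theta/\kappa\le r\le\Theta/2$, Step 2 gives $\Theta\ge c\kappa L^2/(L+N)$. This proves \eqref{eq:goal}, and \eqref{eq:lower} follows because $T=k\Theta\ge m\Theta/4$. \qed

\end{document}
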